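\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\CX}{C_{\mbox{\tiny XSTPIR}}}
\newcommand{\CT}{C_{\mbox{\tiny TPIR}}}
\allowdisplaybreaks

\begin{document}
\title{With Constant Collusion Fractions, $X$--Secure $T$--Private Information Retrieval Reaches Its Asymptotic Capacity, up to $O(1/N)$, at a Bounded Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $X$--secure $T$--private information retrieval (XSTPIR), a user retrieves one of $K$ messages from $N>X+T$ servers in a single round. Cross subspace alignment achieves the rate $1-(X+T)/N$, which is the capacity as $K\to\infty$. For every finite $K$, the known converse leaves a gap that persists as $N\to\infty$ with $X/N$ and $T/N$ fixed. We prove that the capacity is within $2/N$ of $1-(X+T)/N$ whenever $K\ge2$, $(K-1)(N-X-T)\ge 7(T-1)$ and $KX\ge 2(T-1)$. If $X\ge T-1$ and $N\ge X+8T$, this covers every $K\ge2$. The converse applies to all schemes, linear or not, with unconstrained storage. For all positive fractions $X/N$ and $T/N$ with sum below one, we show that the many-server capacity equals the asymptotic capacity from a finite number of messages onward, and we determine that number within a factor of $14$. Finally, for fixed $K\ge2$ and $T/N\to t\in(0,1)$, we show that $X$-security lowers the capacity by $\Theta(\sqrt{X/N})$. This order is attained by decoding the storage noise.
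\end{abstract}

\section{Introduction}

Private information retrieval (PIR) allows a user to obtain one of $K$ messages from $N$ servers while hiding which message is wanted. In XSTPIR, introduced by Jia, Sun and Jafar \cite{JSJ}, the index is hidden from any $T$ servers and the stored data is hidden from any $X$ servers. The capacity is the supremum of the number of desired symbols obtained per downloaded symbol. Without the security constraint, it is \cite{PIR,TPIR}
\begin{align}
\CT(N,K,T)=\left(1+T/N+\cdots+(T/N)^{K-1}\right)^{-1}.
\end{align}
With security and $N>X+T$, it is shown in \cite{JSJ} that
\begin{align}
1-\frac{X+T}{N}\le \CX(N,K,X,T)\le \frac{N-X}{N}\,\CT(N-X,K,T)
=\frac{1-\frac{X+T}{N}}{1-\left(\frac{T}{N-X}\right)^K}.\label{eq:jsj}
\end{align}
The lower bound is achieved by cross subspace alignment (CSA), and the two bounds meet as $K\to\infty$. The authors of \cite{JSJ} suspected that the upper bound is tight for every $K$.

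Later work extends CSA to coded storage \cite{MDSX}, graph-based storage \cite{Graph} and codes from algebraic curves \cite{Curves}, and studies asymmetric security patterns \cite{AXPIR}. The capacity for finite $K$ is recorded as open in \cite[Remark 3]{Aytekin}, and we know of no published converse that improves on \eqref{eq:jsj}. Capacities that do not depend on $K$ arise in related problems when the user may learn nothing about the other messages \cite{SPIR}, or when only strongly linear schemes are allowed \cite{Holzbaur}. We impose neither restriction.

Our main result is that secure storage by itself removes the gain from finite $K$, up to the contribution of two servers, once $K$ passes a threshold that depends only on the ratios of $N$, $X$ and $T$. For example, if $X\ge T-1$ and $N\ge X+8T$, then
\begin{align}
1-\frac{X+T}{N}\le \CX(N,K,X,T)\le 1-\frac{X+T}{N}+\frac2N\qquad\text{for every }K\ge2 .
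\end{align}
In the many-server limit we find the order of the threshold for all positive fractions $X/N$ and $T/N$ with sum below one. We also find the order of the capacity loss caused by security when $K$ and $T/N$ are fixed. We do not determine the capacity below the threshold, or its exact value at finite $N$.

\emph{Notation:} We write $[m:n]=\{m,\dots,n\}$ and $S_{\mathcal I}=(S_i)_{i\in\mathcal I}$. The relation $Y\sim Z$ means that $Y$ and $Z$ have the same distribution. Entropies are in $q$-ary units and all alphabets are finite.

\section{XSTPIR: Problem Statement}

We use the model of \cite{JSJ}. The messages $W=(W_1,\dots,W_K)$ are independent and each is uniform on $\mathbb F_q^L$. Server $n$ stores $S_n$, and $W$ is a function of $S=S_{[1:N]}$. The storage may have any size and any form, subject to
\begin{align}
\text{[$X$-Security]}&& I(S_{\mathcal X};W)=0\quad\text{whenever }|\mathcal X|\le X.
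\end{align}
To retrieve $W_k$, the user draws queries $Q^{[k]}_{[1:N]}$ independently of $S$ and sends $Q_n^{[k]}$ to Server $n$. The server returns $A_n^{[k]}$, a function of its query and of $S_n$, whose length is determined by the query. Writing $A^{[k]}=A^{[k]}_{[1:N]}$, we require
\begin{align}
\text{[$T$-Privacy]}&& Q^{[k]}_{\mathcal T}&\sim Q^{[k']}_{\mathcal T}\quad\text{for all }k,k'\text{ and }|\mathcal T|\le T,\\
\text{[Correctness]}&& H(W_k\mid A^{[k]},Q^{[k]}_{[1:N]})&=0\quad\text{for all }k.
\end{align}
The rate is $L/D$, where $D$ is the expected number of downloaded symbols. In particular, $D\ge\sum_nH(A_n^{[k]}\mid Q_n^{[k]})$. The capacity $\CX(N,K,X,T)$ is the supremum of the rate over all $q$, $L$ and all schemes. It is nonincreasing in $K$, because an unused message can be regarded as storage noise.

The case $N\le X+T$ is solved in \cite{JSJ}. Throughout this paper we assume
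\begin{align}
K\ge2,\qquad X\ge1,\qquad T\ge1,\qquad d\triangleq N-X-T\ge1 .
\end{align}
The CSA rate is then $d/N$.

\section{Capacity of XSTPIR: Results and Observations}

\subsection{Results}

We begin with the main result.

\begin{theorem}\label{thm:main}
If $(K-1)d\ge7(T-1)$ and $KX\ge2(T-1)$, then
\begin{align}
\frac dN\le\CX(N,K,X,T)\le\frac{d+2}{N}.
\end{align}
\end{theorem}

The proof appears in Section \ref{sec:main}. As an example, take $N=900$ and $X=T=100$. For $K=2$, the bounds \eqref{eq:jsj} place $N\CX$ between $700$ and $711.2$. Theorem \ref{thm:main} places it between $700$ and $702$ for every $K\ge2$.

The first condition has the right order. Downloading everything achieves the rate $(N-X)/(NK)$ \cite[Section 5]{JSJ}, which exceeds $(d+2)/N$ when $(K-1)d<T-2K$. The second condition is wasteful when $X$ is small, and the next theorem replaces it by a logarithmic one.

\begin{theorem}\label{thm:log}
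If
\begin{align}
K-1\ge\frac{10\,T}{d}+\frac{\ln\big((N-T)/X\big)}{\ln(N/T)},\label{eq:logcond}
\end{align}
then $d/N\le\CX(N,K,X,T)\le(d+3)/N$.
\end{theorem}

Theorem \ref{thm:log} is proved in Section \ref{sec:log}. Our third theorem describes how the gain from finite $K$ starts to disappear as $X$ grows.

\begin{theorem}\label{thm:sqrt}
Let $T\ge2$ and $\rho=(T-1)/N$. Then
\begin{align}
\frac1{\CX(N,K,X,T)}\ge\frac1{\CT(N,K,T-1)}+\frac{(1-\rho)\rho^K}{2K}\sqrt{\frac XN},\label{eq:sqconv}
\end{align}
and for every integer $M$ with $X<M\le N-T$,
\begin{align}
\CX(N,K,X,T)\ge\left(1-\frac XM\right)\CT(N,K,T+M-1).\label{eq:sqach}
\end{align}
Consequently, if $K$ is fixed, $N\to\infty$ and $T/N\to t\in(0,1)$, then uniformly in $1\le X<N-T$,
\begin{align}
\CT(N,K,T)-\CX(N,K,X,T)=\Theta\big(\sqrt{X/N}\big),\label{eq:sqlaw}
\end{align}
with constants that depend only on $K$ and $t$.
\end{theorem}

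The proof is given in Section \ref{sec:sqrt}. Theorems \ref{thm:log} and \ref{thm:sqrt} together locate the number of messages at which CSA becomes optimal in the many-server limit.

\begin{corollary}\label{cor:threshold}
Let $\xi,t>0$ with $\xi+t<1$, and put
\[
a=\frac{t}{1-\xi-t},\qquad b=\frac{\ln((1-t)/\xi)}{\ln(1/t)} .
\]
There is an integer $K^*$ with $\max\{1+a,\ b/4\}\le K^*\le 2+10a+b$ such that
\[
\CX\big(N,K,\lfloor\xi N\rfloor,\lfloor tN\rfloor\big)\to1-\xi-t\quad\text{as }N\to\infty
\]
if and only if $K\ge K^*$.
\end{corollary}

The two bounds on $K^*$ differ by a factor of at most $14$. The corollary is proved in Appendix \ref{sec:cor}.

\subsection{Observations}

\subsubsection{Why Security Removes the Gain}

The following heuristic explains the threshold. For a scheme to beat CSA by many servers, $T-1$ answers must reveal something about the messages when combined with the storage of only $X-j$ servers, for some large $j$. Suppose that one symbol of each answer takes part in this leakage, so that the gain is about $j$ symbols. Security then confines the storage behind this symbol to about $T/j$ symbols per server. A query therefore reads a fraction $j/T$ of that storage.

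The servers do not know which message is wanted, so these small parts of the storage must together hold about $d$ symbols of every message. Reading a fraction $j/T$ of them creates about $(K-1)dj/T$ symbols of interference. This exceeds the gain when $(K-1)d>T$.

In a nonlinear scheme there is no subspace that can be called the storage behind a symbol, and many values of $j$ may occur at once. Our proof reveals the storage one server at a time. Before each step it also reveals an auxiliary random variable that is chosen by optimization, so as to capture everything that the answers read at a prescribed rate or faster. The prescribed rate decreases linearly to zero.

Successive conditioning on storage is used in Tian's storage--download bounds \cite{Tian}. The optimization has the form studied by Witsenhausen and Wyner \cite{WW}, and its optimality condition is a strong data processing inequality as in \cite{AGKN}. We test that condition with a conditionally independent copy, the device of Zhang and Yeung \cite{ZY}. The resulting sequence of variables plays the role that a Harder--Narasimhan filtration plays for linear codes \cite{HN}.

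\subsubsection{Aligning versus Decoding Noise}

Schemes that decode the storage noise are suboptimal as $K\to\infty$ \cite[Section 3.2.1]{JSJ}. The scheme behind \eqref{eq:sqach} is of this kind. For fixed $K$ and $T/N$, it beats CSA when $X/N$ is small, and by \eqref{eq:sqlaw} its loss relative to $\CT$ has the smallest possible order. The upper bound in \eqref{eq:jsj} shows only a loss of order $X/N$. In this regime, security against a single server costs as much as the loss of $\Theta(\sqrt N)$ servers.

\subsubsection{Symmetric Security}

The rate $d/N$ remains achievable when the user must learn nothing about the undesired messages, provided that the servers share randomness \cite[Theorem 1]{Aytekin}. This randomness can be added to the storage without affecting $X$-security. Hence Theorems \ref{thm:main} and \ref{thm:log} also hold, under the same conditions, for the capacity of symmetric XSTPIR, which is another problem posed in \cite{JSJ}.

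\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The lower bound is in \eqref{eq:jsj}. If $T=1$, then \eqref{eq:jsj} also gives $\CX\le(d+1)/N$. So assume that $\tau\triangleq T-1\ge1$, and fix a scheme.

Relabel the servers and the messages by independent uniformly random permutations. All indices below refer to the new labels, while $S$ denotes the whole storage in its original order. Let $J=[N-\tau+1:N]$, so that the servers outside $J$ are $1,\dots,X+d+1$. By privacy, we can generate the $K$ query tuples on one probability space, independently of $S$, with a common value $Q_J$ on $J$. They then have common answers $A_J$. Let $G$ consist of $Q_J$ and the two permutations.

\emph{In the converse proofs, every entropy and mutual information is conditioned on $G$ and on all queries. We omit this conditioning from the notation.} Every single answer then has the same entropy $r$, and $D\ge Nr$.

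Call a random variable \emph{admissible} if it is generated from $(S,G)$ by a channel that does not use the remaining queries. All variables that we introduce will be jointly admissible. Call an admissible variable \emph{$x$-symmetric} if its channel is unchanged when the labels $x+1,\dots,N-\tau$ are permuted. Three facts hold for admissible $Z$.
\begin{itemize}
\item For $m\notin J$, the entropy $H(A_m^{[k]}\mid Z)$ does not depend on $k$, because $J\cup\{m\}$ consists of $T$ servers. We denote it by $H(A_m\mid Z)$.
\item If $Z$ is $x$-symmetric, then $H(A_m\mid Z)$ is the same for all $m\in[x+1:N-\tau]$.
\item By correctness,
\begin{align}
H(W_k\mid Z)=H(A^{[k]}\mid Z)-H(A^{[k]}\mid Z,W_k).\label{eq:dec}
\end{align}
\end{itemize}
For $x\in[0:X]$ define
\begin{align}
Z_x=(A_J,S_{[1:x]}),\qquad \lambda_x=I(W;Z_x),\qquad \delta_x=r-H(A_{x+1}\mid Z_x,W).
\end{align}
Since $(Z_x,W)$ is $x$-symmetric, we have $0\le\delta_0\le\cdots\le\delta_X\le r$. The first lemma is the only place where security enters the proof of Theorem \ref{thm:main}.

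\begin{lemma}\label{lem:leak}
For $x\in[0:X]$, $m\in[x+1:N-\tau]$ and $\mathcal K\subseteq[1:K]$,
\begin{align}
\tau H(A_m\mid Z_x,W_{\mathcal K})\le H(A_J\mid S_{[1:x]},W_{\mathcal K})\le\tau r-I(W_{\mathcal K};Z_x).
\end{align}
In particular, $\lambda_x\le\tau\delta_x$.
\end{lemma}

\begin{proof}
By the chain rule, the middle term is at least
\[
\sum_{n\in J}H\big(A^{[1]}_n\mid A^{[1]}_{(J\setminus\{n\})\cup\{m\}},S_{[1:x]},W_{\mathcal K}\big).
\]
Exchanging the labels $n$ and $m$ shows that each summand equals $H(A_m\mid Z_x,W_{\mathcal K})$. By security,
\[
I(W_{\mathcal K};Z_x)=I(W_{\mathcal K};A_J\mid S_{[1:x]})\le\tau r-H(A_J\mid S_{[1:x]},W_{\mathcal K}).\qedhere
\]
\end{proof}

The second lemma constructs the auxiliary variables. Part (i) says that the answers read $U$ at rate at least $u$. Part (ii) says that, once $U$ is known, nothing is left at any server that is read faster.

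\begin{lemma}\label{lem:closure}
Let $Y$ be admissible and let $u,\epsilon>0$. There is a random variable $U$ such that $V=(Y,U)$ is admissible, is $x$-symmetric if $Y$ is, and has the following properties.
\begin{enumerate}
\item[(i)] $I(A^{[1]};U\mid Y)\ge u\,I(S;U\mid Y)$.
\item[(ii)] For every $m\notin J$, every function $Z$ of $V$, and every $Z'$ such that $(Z,Z')$ is admissible,
\[
H(A_m\mid V)\le H(A_m\mid Z,Z')+u\,I(S_m;Z'\mid Z)+\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of $G$, consider the nonnegative functional
\[
F(U)=H(A^{[1]}\mid Y,U)+u\,I(S;U\mid Y)
\]
on channels from $(S,Y)$ to a finite variable $U$. Choose a channel whose value is within $\epsilon$ of the infimum and is no larger than the value of a constant $U$. If $Y$ is $x$-symmetric, then values of $G$ that differ by a permutation of the labels $x+1,\dots,N-\tau$ give the same optimization problem. We make the same choice for all of them, so $V$ is $x$-symmetric. Comparison with a constant $U$ gives (i).

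For (ii), draw $U'$ from the conditional distribution of $Z'$ given $(S_m,Z,G)$, using fresh randomness. Then $(S_m,Z,U',G)\sim(S_m,Z,Z',G)$. Since $F((U,U'))\ge F(U)-\epsilon$,
\begin{align}
I(A^{[1]};U'\mid V)\le u\,I(S;U'\mid V)+\epsilon .\label{eq:opt}
\end{align}
As $Z$ is a function of $V$, the two sides of \eqref{eq:opt} satisfy
\begin{align*}
I(A^{[1]};U'\mid V)&\ge H(A_m\mid V)-H(A_m\mid Z,U')=H(A_m\mid V)-H(A_m\mid Z,Z'),\\
I(S;U'\mid V)&=H(U'\mid V)-H(U'\mid S_m,Z)\le I(S_m;U'\mid Z)=I(S_m;Z'\mid Z).\qedhere
\end{align*}
\end{proof}

The next lemma is the main inequality. It bounds the gain
\[
g\triangleq L-(d+1)r .
\]

\begin{lemma}\label{lem:key}
Let $w\in[1:X]$ and $\mu\ge2$ satisfy
\begin{align}
(K-1)(d+1-w)\ge\mu(2\tau+w).\label{eq:mu}
\end{align}
Put $x_0=X-w$ and $\delta=\sum_{x=x_0}^{X-1}\delta_x$. If $g\ge0$, then
\begin{align}
g\le I(W_1;Z_{x_0})-\frac{(\mu-1)w}{2\tau}\,\lambda_{x_0}-\frac{\mu-2}{2}\,\delta+\frac\mu2\,r .\label{eq:key}
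\end{align}
\end{lemma}

\begin{proof}
Let $u_x=(X-x)/(2\tau)$. For any numbers $c_x$,
\begin{align}
\sum_{x=x_0}^{X-1}u_xc_x=\frac1{2\tau}\sum_{y=x_0+1}^{X}\ \sum_{x=x_0}^{y-1}c_x .\label{eq:abel}
\end{align}
Fix $\epsilon>0$ and set $Y_{x_0}=(Z_{x_0},W_1)$. For $x=x_0,\dots,X-1$, apply Lemma \ref{lem:closure} to $Y_x$ and $u_x$ to obtain $V_x=(Y_x,U_x)$, and set $Y_{x+1}=(V_x,S_{x+1})$. Thus $Y_x$ consists of $Z_x$, $W_1$ and $U_{[x_0:x-1]}$, and both $Y_x$ and $V_x$ are $x$-symmetric. Define the nonnegative quantities
\begin{gather*}
\gamma_x=r-H(A_{x+1}\mid V_x),\qquad \gamma=\sum_{x=x_0}^{X-1}\gamma_x,\qquad
P=\sum_{x=x_0}^{X-1}u_x\,I(S;U_x\mid Y_x),\\
\Lambda=\frac1{2\tau}\sum_{y=x_0+1}^X\lambda_y,\qquad
\Omega_k=\frac1{2\tau}\sum_{y=x_0+1}^XI(W_k;Y_y),\qquad \Omega=\sum_{k=2}^K\Omega_k .
\end{gather*}
Constants in $O(\epsilon)$ below depend only on $N$, $K$ and $\mu$.

\emph{Step 1: the auxiliary variables appear as interference.} By Lemma \ref{lem:closure}(i), and because $S_{x+1}$ determines the answer of Server $x+1$,
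\[
H(A^{[1]}\mid Y_x)\ge u_xI(S;U_x\mid Y_x)+(r-\gamma_x)+H(A^{[1]}\mid Y_{x+1}).
\]
Summing over $x$ gives $H(A^{[1]}\mid Z_{x_0},W_1)\ge P+wr-\gamma$. All but $d+1+w$ answers are determined by $Z_{x_0}$, so $H(A^{[1]}\mid Z_{x_0})\le(d+1+w)r$. From \eqref{eq:dec},
\begin{align}
g\le I(W_1;Z_{x_0})+\gamma-P .\label{eq:s1}
\end{align}

\emph{Step 2: an upper bound on what is revealed about the other messages.} The messages are independent, and $Z_y$ and $W$ are functions of $S$. Hence, for $y\in[x_0+1:X]$,
\begin{align*}
\sum_{k=2}^KI(W_k;Y_y)&\le I(W_{[2:K]};Y_y)\\
&\le I(W_{[2:K]};Z_y\mid W_1)+\sum_{x=x_0}^{y-1}I(S;U_x\mid Y_x,Z_y)
\le\lambda_y+\sum_{x=x_0}^{y-1}I(S;U_x\mid Y_x).
\end{align*}
By \eqref{eq:abel},
\begin{align}
\Omega\le\Lambda+P .\label{eq:s2}
\end{align}

\emph{Step 3: a lower bound on the same quantity.} Fix $k\ge2$ and let $c_y=I(S_{y+1};W_k\mid V_y)$. The chain rule gives $\sum_{x=x_0}^{y-1}c_x\le I(W_k;Y_y)$, so $\sum_xu_xc_x\le\Omega_k$ by \eqref{eq:abel}. Lemma \ref{lem:closure}(ii) with $(Z,Z')=(V_y,W_k)$ gives
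\[
H(A_{y+1}\mid V_y,W_k)\ge r-\gamma_y-u_yc_y-\epsilon .
\]
For $y\ge x$, the variable $V_y$ determines $V_x$ and the answers of Servers $1,\dots,y$. Therefore, for $x\in[x_0:X-1]$,
\[
H(A^{[k]}\mid V_x,W_k)\ge\sum_{y=x}^{X-1}H(A_{y+1}\mid V_y,W_k)\ge(X-x)r-\gamma-\Omega_k-O(\epsilon).
\]
On the other hand, $x$-symmetry gives
\[
H(A^{[k]}\mid V_x)\le(d+1+X-x)(r-\gamma_x)\le(d+1+X-x)r-(d+1)\gamma_x .
\]
Using \eqref{eq:dec} and $g\ge0$, we obtain
\[
I(W_k;Y_{x+1})\ge L-H(W_k\mid V_x)\ge(d+1)\gamma_x-\gamma-\Omega_k-O(\epsilon).
\]
Summing over the $w$ values of $x$ yields $(2\tau+w)\Omega_k\ge(d+1-w)\gamma-O(\epsilon)$. Summing over $k$ and using \eqref{eq:mu},
\begin{align}
\Omega\ge\mu\gamma-O(\epsilon).\label{eq:s3}
\end{align}

\emph{Step 4: leakage forces $\gamma$ to be large.} Apply Lemma \ref{lem:closure}(ii) with $(Z,Z')=(Z_x,W)$ and $m=x+1$. Since $I(S_{x+1};W\mid Z_x)=\lambda_{x+1}-\lambda_x$, this gives $\gamma_x\ge\delta_x-u_x(\lambda_{x+1}-\lambda_x)-\epsilon$. By \eqref{eq:abel},
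\begin{align}
\gamma\ge\delta-\Lambda+\frac{w}{2\tau}\lambda_{x_0}-O(\epsilon).\label{eq:s4}
\end{align}

Combining \eqref{eq:s1}--\eqref{eq:s4},
\begin{align*}
g&\le I(W_1;Z_{x_0})+\Lambda-(\mu-1)\gamma+O(\epsilon)\\
&\le I(W_1;Z_{x_0})+\mu\Lambda-(\mu-1)\delta-\frac{(\mu-1)w}{2\tau}\lambda_{x_0}+O(\epsilon).
\end{align*}
By Lemma \ref{lem:leak}, $2\Lambda\le\sum_{y=x_0+1}^X\delta_y\le\delta+r$. No auxiliary variable remains in the bound, so letting $\epsilon\to0$ proves \eqref{eq:key}.
\end{proof}

To finish the proof of Theorem \ref{thm:main}, take $w=\lceil2\tau/K\rceil$ and $\mu=2$. We have $w\le X$ by hypothesis, and $w\le\tau$ because $K\ge2$. Thus $(K+1)w\le(2\tau+K-1)+\tau$, and
\[
(K-1)(d+1)\ge7\tau+K-1\ge4\tau+(K+1)w,
\]
which is \eqref{eq:mu}. Since the messages are independent and randomly labeled,
\[
I(W_1;Z_{x_0})\le\frac{\lambda_{x_0}}K\le\frac{w}{2\tau}\lambda_{x_0}.
\]
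So either $g<0$, or Lemma \ref{lem:key} gives $g\le r$. In both cases $L\le(d+2)r\le(d+2)D/N$. \hfill$\square$

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

If $KX\ge2(T-1)$, Theorem \ref{thm:main} applies. So assume that $KX<2\tau$, keep the notation of Section \ref{sec:main}, and suppose that $g\ge0$, as otherwise there is nothing to prove.

Take $w=X$ and $\mu=3$. Condition \eqref{eq:mu} reads $(K-1)(d+1)\ge6\tau+(K+2)X$. It holds because $(K+2)X\le2KX<4\tau$ and $(K-1)d\ge10\tau$. Write $i_s=I(W_{[1:s]};A_J)$. Lemma \ref{lem:key} gives
\begin{align}
g\le i_1-\frac\delta2+\frac32\,r,\label{eq:logmain}
\end{align}
so it suffices to show that $i_1\le\delta/2$.

For $1\le s<K$, Lemma \ref{lem:leak} with $x=0$ and the chain rule give
\begin{align*}
H(A^{[s+1]}\mid A_J,W_{[1:s]})&\le(N-\tau)\left(r-\frac{i_s}{\tau}\right),\\
H(A^{[s+1]}\mid A_J,W_{[1:s+1]})&\ge\sum_{x=0}^{X-1}H(A_{x+1}\mid Z_x,W)=Xr-\delta .
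\end{align*}
By \eqref{eq:dec}, the difference of the left sides is $L-(i_{s+1}-i_s)$. Since $g\ge0$, it follows that $i_{s+1}\ge(N/\tau)i_s-\delta$, or equivalently
\[
i_s-\frac{\tau\delta}{N-\tau}\le\frac\tau N\left(i_{s+1}-\frac{\tau\delta}{N-\tau}\right).
\]
Also $i_K=\lambda_0\le\tau\delta_0\le\tau\delta/X$. Iterating, for every $s\in[1:K]$,
\[
i_s\le\frac{\tau\delta}{N-T}\left(1+\left(\frac TN\right)^{K-s}\frac{N-T}{X}\right).
\]
Choose $s=\lceil4\tau/(N-T)\rceil\le1+4T/d$. By \eqref{eq:logcond}, $s\le K$ and the last factor is at most $2$. The messages are independent and randomly labeled, so $i_1\le i_s/s\le\delta/2$. Now \eqref{eq:logmain} gives $L\le(d+3)r$. \hfill$\square$

\section{Proof of Theorem \ref{thm:sqrt}}\label{sec:sqrt}

\subsection{Converse}

We keep the notation of Section \ref{sec:main}, so $\rho=\tau/N$. Put
\[
\eta=H(A^{[1]}\mid A_J,W_1),\qquad \nu=H(A_J\mid W),\qquad \Delta=Nr-L\sum_{i=0}^{K-1}\rho^i .
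\]
We first follow the converse of \cite{TPIR} and keep two of the terms that it discards. Let $h_k=H(A^{[k]}\mid W_{[1:k]})$. Then $Nr\ge L+h_1$, $h_1=\eta+H(A_J\mid W_1)$ and $h_K\ge\nu$. For $k<K$, Han's inequality gives
\[
h_k\ge H(A_J\mid W_{[1:k]})\ge\rho H(A^{[k+1]}\mid W_{[1:k]})=\rho(L+h_{k+1}).
\]
Consequently,
\begin{align}
\Delta\ge\eta+\rho^{K-1}\nu .\label{eq:slack}
\end{align}

Next we show that $\eta$ and $\nu$ cannot both be small. By security,
\[
\lambda_X-\lambda_0=I(S_{[1:X]};W\mid A_J)\le I(S_{[1:X]};A_J\mid W)\le\nu .
\]
So there is $x<X$ such that $I(S_m;W\mid Z_x)=\lambda_{x+1}-\lambda_x\le\nu/X$ for all $m\in[x+1:N-\tau]$. For these $m$, Lemma \ref{lem:leak} gives $H(A_m\mid Z_x,W)\le\nu/\tau$.

Apply Lemma \ref{lem:closure} to $Y=(Z_X,W_1)$ with $u=\sqrt{X/N}$. Part (ii) with $(Z,Z')=(Z_x,W)$ bounds every answer that $V$ does not determine, so
\[
H(W\mid V)\le\sum_{k=2}^KH(A^{[k]}\mid V)\le(K-1)N\left(\frac\nu\tau+\frac{u\nu}X+\epsilon\right).
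\]
Part (i) gives $H(W\mid Y)-H(W\mid V)\le I(S;U\mid Y)\le\eta/u$. By security,
\[
H(W\mid Y)\ge(K-1)L-H(A_J\mid W_1)\ge KL-Nr\ge(1-\rho)L-\Delta .
\]
Combine the last three bounds, let $\epsilon\to0$, and use \eqref{eq:slack} together with $u,\rho\le1$:
\[
(1-\rho)L\le\Delta+\frac\eta u+(K-1)\nu\left(\frac1\rho+\frac1u\right)\le\frac{2K}{\rho^Ku}\,\Delta .
\]
Since $D/L\ge\sum_{i<K}\rho^i+\Delta/L$, this proves \eqref{eq:sqconv}.

\subsection{Ach\-iev\-abil\-ity}

We pad each message with noise and retrieve the padded message from MDS coded storage, as in \cite[Section 3.2.1]{JSJ}; see also \cite{YSL}. The retrieval rate is that of D'Oliveira and El Rouayheb \cite{Lift}, who lift the scheme of \cite{FGHK}. Exact privacy of lifted schemes needs care \cite{Holzbaur}, and the construction of \cite{SZ} assumes $N\ge MT$. We therefore give a complete proof.

\emph{Storage.} Let $\sigma=N^K$, $L=(M-X)\sigma$ and $B=M+T-1<N$. For each $k$, form a polynomial $P_k(\alpha)$ of degree less than $M$ with coefficients in $\mathbb F_q^\sigma$. Its $X$ lowest coefficients are independent uniform noise, and the others hold $W_k$. Server $n$ stores $P_k(\alpha_n)$ for all $k$, where $\alpha_1,\dots,\alpha_N$ are distinct. This storage is $X$-secure, and any $M$ servers determine all messages.

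\emph{Queries.} For each nonempty $\mathcal K\subseteq[1:K]$ of size $i$, every server has $MB^{K-i}(N-B)^{i-1}$ slots of type $\mathcal K$. In such a slot, Server $n$ receives vectors $(y_k)_{k\in\mathcal K}$ in $\mathbb F_q^\sigma$ and returns $\sum_{k\in\mathcal K}y_k\cdot P_k(\alpha_n)$.

Let $\theta$ be the desired index. In all slots whose type contains $\theta$, the vectors $y_\theta$ are independent and uniform. For each nonempty $\mathcal K\not\ni\theta$, a server has $cB$ slots of type $\mathcal K$ and $c(N-B)$ slots of type $\mathcal K\cup\{\theta\}$, for some integer $c$. By using each cyclic shift of the servers $c$ times, divide these slots into $cN$ rounds. Each round has one slot per server, and exactly $B$ of its slots have type $\mathcal K$. For each round and each $k\in\mathcal K$, draw an independent uniform vector polynomial $y_k(\alpha)$ of degree less than $T$, and use $y_k(\alpha_n)$ at Server $n$. Any $T$ servers see independent uniform vectors, whatever $\theta$ is.

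\emph{Decoding.} In a round, the interference $\sum_{k\in\mathcal K}y_k(\alpha)\cdot P_k(\alpha)$ has degree less than $B$. The user interpolates it from the slots of type $\mathcal K$ and subtracts it from the others. This leaves $MN^{K-1}$ independent uniformly random linear combinations of the entries of each $P_\theta(\alpha_n)$.

These are $M\sigma$ equations in $M\sigma$ unknowns. Their determinant is a nonzero polynomial in the vectors $y_\theta$, because unit vectors can be assigned cyclically so that each coordinate is read at $M$ distinct servers. By the Schwartz--Zippel lemma, it vanishes with probability at most $M\sigma/q$. Each server returns $M(N^K-B^K)/(N-B)$ symbols, so $L/D$ equals the right side of \eqref{eq:sqach}.

\emph{Removing the error.} We correct the query distribution while keeping its $T$-wise marginals independent of $\theta$, in the spirit of \cite{BIVW}. Write the distribution of the query tuple as $p_\theta+f_\theta$, where $f_\theta$ is the part on which the determinant vanishes. Introduce a query $*$ that asks a server for its whole storage. For $\mathcal I\subseteq[1:N]$, let $f_\theta^{\mathcal I}$ be the image of $f_\theta$ when all queries outside $\mathcal I$ are replaced by $*$.

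Denote the point mass at a query $v$ by $e_v$, and expand
\[
\bigotimes_{n=1}^Ne_{v_n}=\bigotimes_{n=1}^N\big(e_*+(e_{v_n}-e_*)\big).
\]
A term with more than $T$ difference factors has zero marginal on any $T$ servers. Expanding the other terms gives integers $c_{\mathcal I}$, for $|\mathcal I|\le T$, such that $f_\theta$ and $\sum_{\mathcal I}c_{\mathcal I}f_\theta^{\mathcal I}$ have the same $T$-wise marginals. These integers do not depend on $q$ or $\theta$. The measure
\[
p_\theta+\sum_{|\mathcal I|\le T}c_{\mathcal I}f_\theta^{\mathcal I}+\sum_{k=1}^K\sum_{|\mathcal I|\le T}|c_{\mathcal I}|\,f_k^{\mathcal I}
\]
is nonnegative, has $T$-wise marginals that do not depend on $\theta$, and has mass $1+O(1/q)$. Normalize it and use it as the query distribution.

Every tuple in its support either has a nonzero determinant or sends $*$ to at least $N-T\ge M$ servers. The new scheme is therefore perfectly private and always correct. Its expected download changes by $O(1/q)$ symbols, and letting $q\to\infty$ proves \eqref{eq:sqach}.

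\subsection{Order of the Loss}

For fixed $K$, $\CT(N,K,T)$ lies in $[1/K,1]$, and both it and its reciprocal are Lipschitz functions of $T/N$. Replacing $\CT(N,K,T-1)$ by $\CT(N,K,T)$ in \eqref{eq:sqconv} thus costs $O(1/N)=o(\sqrt{X/N})$. This gives the lower bound on the loss in \eqref{eq:sqlaw}.

For the upper bound, take $M=\lceil\sqrt{XN}\rceil>X$. If $M\le N-T$, then \eqref{eq:sqach} bounds the loss by $X/M+O(M/N)=O(\sqrt{X/N})$. Otherwise $\sqrt{X/N}>1-T/N$, and the bound holds because the loss is at most $1$. \hfill$\square$

\section{Conclusion}

When constant fractions of many servers may collude against both the data and the user, the asymptotic capacity of XSTPIR is also the limiting capacity for all but finitely many $K$. If $X\ge T-1$ and $N\ge X+8T$, CSA is within $2/N$ of capacity for every $K\ge2$. The main remaining question is the constant in the threshold. For $X\ge T-1$, we do not know whether the many-server capacity is always the larger of the CSA rate and the rate of downloading everything. The constant in the square-root law and the exact capacity at finite $N$ are also left open here.

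\appendix
\section{Proof of Corollary \ref{cor:threshold}}\label{sec:cor}

Every integer $K>1+10a+b$ satisfies \eqref{eq:logcond} for large $N$, so the stated convergence holds for it by Theorem \ref{thm:log}. Let $K^*$ be the least $K$ for which the convergence holds. Then $K^*\le2+10a+b$. By monotonicity in $K$ and the lower bound in \eqref{eq:jsj}, the convergence holds for all $K\ge K^*$.

Downloading everything has limiting rate $(1-\xi)/K$. Hence $(1-\xi)/K^*\le1-\xi-t$, that is, $K^*\ge1+a$.

Now let $s=\sqrt{\xi/(1-t)}\in(0,1)$, and use \eqref{eq:sqach} with $M=\lfloor s(1-t)N\rfloor$. This choice is allowed for large $N$ because $\xi<s(1-t)<1-t$. The limiting rate is at least
\[
\frac{(1-t)(1-s)^2}{1-t^K}=(1-\xi-t)\,\frac{1-s}{(1+s)(1-t^K)},
\]
which exceeds $1-\xi-t$ if $t^K\ge2s$. Therefore $t^{K^*}<2s$, which means that
\[
K^*>\frac b2-\frac{\ln2}{\ln(1/t)} .
\]
Since $1/\ln(1/t)\le1/(1-t)\le1+a\le K^*$, we conclude that $K^*\ge b/4$. \hfill$\square$

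\begin{thebibliography}{99}

\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019. arXiv:1808.07457.

\bibitem{PIR} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{TPIR} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{MDSX} Z.~Jia and S.~A. Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' arXiv:1908.10854.

\bibitem{Graph} Z.~Jia and S.~A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph based replicated storage,'' arXiv:1904.05906.

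\bibitem{Curves} Y.~Gao, W.~Fang, J.~Xu, and J.~Wen, ``New $X$-secure $T$-private information retrieval schemes via rational curves and Hermitian curves,'' arXiv:2601.07676.

\bibitem{AXPIR} M.~Nomeir and S.~Ulukus, ``Storage-rate trade-off in A-XPIR,'' arXiv:2601.14202.

\bibitem{Aytekin} A.~Aytekin, M.~Nomeir, S.~Vithana, and S.~Ulukus, ``Quantum symmetric private information retrieval with secure storage and eavesdroppers,'' arXiv:2308.10883.

\bibitem{SPIR} H.~Sun and S.~A. Jafar, ``The capacity of symmetric private information retrieval,'' arXiv:1606.08828.

\bibitem{Holzbaur} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.

\bibitem{Tian} C.~Tian, ``On the storage cost of private information retrieval,'' arXiv:1910.11973.

\bibitem{WW} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, 1975.

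\bibitem{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.

\bibitem{HN} H.~Randriambololona, ``Harder--Narasimhan theory for linear codes (with an appendix on Riemann--Roch theory),'' \emph{J. Pure Appl. Algebra}, vol.~223, 2019.

\bibitem{YSL} H.~Yang, W.~Shin, and J.~Lee, ``Private information retrieval for secure distributed storage systems,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~12, 2018.

\bibitem{Lift} R.~G.~L. D'Oliveira and S.~El~Rouayheb, ``One-shot PIR: Refinement and lifting,'' arXiv:1810.05719.

\bibitem{FGHK} R.~Freij-Hollanti, O.~Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017.

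\bibitem{SZ} R.~Sun and Y.~Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.

\end{thebibliography}
\end{document}
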